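# Higher-Order Compliance: Hardness and Universality of Realizing Persistence Diagrams by Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistence diagram (PD) that keeps its diagonal pairs accounts for every simplex of a filtration. Recent work generates graphs that realize such a diagram exactly, and asks for combinatorial constraints that do the same for simplicial complexes. For a single complex, the Björner–Kalai theorem gives explicit inequalities that are the same over every field. We determine the exact dimensions at which this picture fails for filtrations. Graphs are governed by explicit inequalities. In dimension two, every realizable diagram has a cone realization valid over all fields, yet realizability is NP-complete. In dimension three, realizability depends on the field, and every set of characteristics allowed by linear algebra occurs. For vertex-based filtrations, both phenomena occur in dimension two, where one diagram can also force any finitely presented fundamental group up to a free factor. On the positive side, a polynomial-time generator succeeds in every dimension when the Björner–Kalai inequalities hold with a fixed amount of slack.

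## 1 Introduction

Persistent homology is used to describe graphs and higher-order networks, and increasingly to condition their generation. Ji, Roy and Garg [1] study *exact* generation: given a target PD, produce a filtration with precisely that diagram. Their diagrams retain pairs of zero lifetime, and are called *verbose* elsewhere [2, 3]. They treat graphs, list simplicial complexes as their first future direction, and expect simple combinatorial constraints to be hard to find there.

**Higher-order generation.** Any exact generator must contend with a basic question: *which diagrams come from filtered simplicial complexes?* For a one-stage filtration, the diagram amounts to the face numbers and Betti numbers. Björner and Kalai [4] characterized these, and their answer has two notable properties.

1. **Tractability.** It can be checked, and a complex built, in polynomial time.
2. **Field independence.** The Betti numbers of a given complex depend on the field, but the set of attainable face and Betti numbers does not.

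We locate the dimension at which each property is lost once births are paired with deaths.

*Table 1: Overview of the results.*

| Dimension | General filtrations | Vertex-based filtrations |
|---|---|---|
| 1 | Explicit inequalities (Theorem 3.3) | Explicit inequalities (Proposition 3.4) |
| 2 | Field independent (Theorem 3.6), NP-complete (Theorem 4.1) | NP-complete, all admissible characteristic sets, forced fundamental groups (Theorem 5.2) |
| 3 | All admissible characteristic sets (Theorem 4.3) | |

**Contributions.**

**(1) Field-free generation (Section 3).** We characterize the realizable diagrams of dimension at most two combinatorially, and give sufficient conditions in all dimensions.

**(2) Limitations for general filtrations (Section 4).** We prove NP-completeness in dimension two. In dimension three we construct diagrams with a unique realization, and use them to prescribe the fields over which a diagram is realizable.

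**(3) Universality for vertex-based filtrations (Section 5).** We encode an arbitrary 2-complex in one diagram, so that every vertex-based realization inherits its topology.

**Related Works.** The closest work is that of Björner and Kalai [4] and Duval [5]. Duval studies the face, Betti and relative Betti numbers of a pair of complexes, which is our problem for two stages. He gives necessary conditions and shows that they are not sufficient. We take near-cones, colex constructions and the use of exterior algebra from [4]. Algebraic shifting itself does not apply, since it can change relative homology [6].

Without diagonal pairs, barcodes can be realized by gluing spheres and disks [7]. Kerber and Schreiber [8] ask for realizations of minimum size. Fibers of persistence on a *given* complex are studied in [9], and homological reconstruction inside a *given* pair is NP-hard [10]. Our input contains no complex. Likewise, Obayashi and Yoshiwaki [11] describe when the diagram of a given filtration depends on the field, while we ask whether any filtration exists. The notion of a characteristic set is borrowed from matroid theory [12].

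## 2 Background and Preliminaries

Complexes are finite and abstract, and homology is reduced. We write $[n]=\{1,\dots,n\}$, and $K[S]$ for the subcomplex induced on $S$.

**Definition 2.1.** A **filtration** is a sequence of complexes $\emptyset=K_0\subsetneq K_1\subseteq\dots\subseteq K_T$. It is **vertex-based** if each $K_t$ is induced in $K_T$. Its **diagram** over a field $\mathbb F$ consists of the multisets $\mathcal P_p$ of pairs $(b,d)$, with $b\le d\le\infty$, determined for $s,t\in[T]$ by
$$\#\{b\le s\}=\dim Z_p(K_s),\qquad \#\{b\le s,\ d\le t\}=\dim\big(Z_p(K_s)\cap B_p(K_t)\big).\tag{1}$$

For graphs this is the diagram of [1], with the infinite pair of the oldest component removed.

**Definition 2.2.** A **target** $D$ is a finite list of such multisets, with every pair listed individually. Let $z_p(t)$ and $w_p(t)$ count the pairs of $\mathcal P_p$ born, respectively dead, by time $t$. Put $w_{-1}=1$. Any realization has
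$$f_p(t)=z_p(t)+w_{p-1}(t)$$
simplices of dimension $p$ at time $t\ge1$. The **dimension** of $D$ is the largest $p$ with $f_p(T)>0$.

A diagram depends on $\mathbb F$ only through its characteristic. Let $\mathrm{Ch}(D)$ be the set of characteristics in which $D$ is realizable, and $\mathrm{Ch}^v(D)$ its vertex-based analogue. A set of characteristics is **admissible** if it is a finite set of primes, or consists of $0$ and all but finitely many primes.

Both $\mathrm{Ch}(D)$ and $\mathrm{Ch}^v(D)$ are admissible. Indeed, there are finitely many filtrations with the given face numbers, up to renaming vertices. Each has the same diagram over $\mathbb Q$ as over almost every $\mathbb F_p$. For a fixed field, realizability is in NP, since the number of simplices is linear in the number of pairs.

**Shadows.** In *colex order*, $\sigma<\tau$ if the largest element of $\sigma\triangle\tau$ lies in $\tau$. The *shadow* of a family of $k$-sets consists of their $(k-1)$-subsets. The shadow of the first $m$ $k$-sets is an initial segment, whose size we denote by $\partial_k(m)$. The Kruskal–Katona theorem says that no family of $m$ $k$-sets has a smaller shadow. We also use its equality case [13]: for integers $x\ge k\ge2$, a family of $\binom xk$ $k$-sets with shadow of size at most $\binom x{k-1}$ consists of all $k$-subsets of an $x$-set.

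**Lower links.** Let $Y$ be a complex with vertices in $[n]$. Let $\rho_i(Y)$ be the dimension of the space of 1-boundaries of $Y$ supported on $[i]$, and put $\delta_i=\rho_i-\rho_{i-1}$. The **lower link** $L_i$ is the graph on the neighbors of $i$ smaller than $i$, in which $uv$ is an edge when $uvi\in Y$. The *rank* of a graph is its number of vertices minus its number of components.

**Lemma 2.3.** $\operatorname{rank}L_i\le\delta_i(Y)\le\max(|V(L_i)|-1,0)$.

*Proof.* Send a boundary supported on $[i]$ to its vector of coefficients on the edges $ui$. The image has dimension $\delta_i$. It consists of sum-zero vectors on $V(L_i)$, and contains $u-v$ for every edge $uv$ of $L_i$. ∎

## 3 Field-Free Generation

Proofs for this section are in Appendix B.

### 3.1 Producing Cone Filtrations

**Definition 3.1.** A **labeling** of $D$ assigns distinct $(p+1)$-sets $\sigma_e$ of positive integers to the pairs $e\in\mathcal P_p$, for every $p$. For $p\ge1$, each $p$-subset of $\sigma_e$ must label a pair that is dead by the time $e$ is born.

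The **cone filtration** of a labeling starts with a vertex $0$. It adds $\sigma_e$ when $e$ is born and $\sigma_e\cup\{0\}$ when $e$ dies. Its stages are near-cones in the sense of [4].

**Lemma 3.2.** The cone filtration of a labeling of $D$ realizes $D$ over every field.

**Theorem 3.3.** Every realizable target satisfies the Björner–Kalai inequalities
$$\partial_{p+1}(z_p(t))\le w_{p-1}(t)\qquad(p\ge1,\ t\in[T]).\tag{2}$$
A labeling exists, and can be found in polynomial time, in each of the following cases.

1. **No nesting.** Condition (2) holds, and no $\mathcal P_p$ with $p\ge1$ contains pairs $(b,d),(b',d')$ with $b<b'$ and $d'<d$.
2. **Slack.** For all $p\ge1$ and $t$ there is an integer $x\ge0$ with $z_p(t)\le\binom x{p+1}$ and $w_{p-1}(t)\ge\binom{8x}p$.

Necessity and case 1 amount to applying [4] stage by stage. To interpret case 2, note that when $z_p(t)=\binom x{p+1}>0$, condition (2) reads $w_{p-1}(t)\ge\binom xp$.

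Case 1 covers all graph targets. Vertex-based graph targets are also simple. The following is an exact counterpart of the cycle capacity bound in [1].

**Proposition 3.4.** Let $D$ have dimension at most one, and let $\nu_t$ be the multiplicity of $(t,t)$ in $\mathcal P_0$. Put $f_1(0)=0$. Then $D$ has a vertex-based realization if and only if, for all $t$,
$$f_1(t)-f_1(t-1)\le\binom{w_0(t)+1}2-\binom{w_0(t)+1-\nu_t}2.$$

### 3.2 A Normal Form in Dimension Two

From dimension two on, it matters which birth is paired with which death.

**Example 3.5.** Let $\mathcal P_0=\{(1,1)^3,(2,2)\}$ and $\mathcal P_2=\{(3,\infty)\}$, where exponents are multiplicities. With $\mathcal P_1=\{(1,3)^3,(2,\infty)^3\}$ the target is realizable. With $\mathcal P_1=\{(1,\infty)^3,(2,3)^3\}$ it has the same face and Betti numbers but is not realizable. The first two stages must be complete graphs on four and five vertices, and the third must add the boundary of a tetrahedron. One of its triangles kills a cycle born at time 1.

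> **Theorem 3.6 (Normal form).** A target of dimension at most two is realizable over some field if and only if it has a labeling. It is then realizable over every field.

Explicitly, one must place the pairs of $\mathcal P_1$ on distinct edges, subject to two constraints:

- A pair born at time $b$ has both endpoints in $[w_0(b)]$.
- The edges of the pairs dead by time $t$ span at least $z_2(t)$ triangles.

These constraints involve no matrix reduction, and answer the question of [1] for general filtrations of 2-complexes.

## 4 Fundamental Limitations for General Filtrations

Proofs for this section are in Appendix C.

### 4.1 Hardness in Dimension Two

> **Theorem 4.1.** Over every fixed field, realizability of two-dimensional targets is NP-complete. This holds even for targets that add one simplex at a time.

The last case is the index pairing returned by the standard persistence algorithm. Unless P = NP, no polynomial-time generator handles all realizable targets, since its output could be checked.

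### 4.2 Diagrams with a Unique Realization

Fix $n$, and put $c=\binom n3$ and $a=2c+8$. Let $A=[a]$ and $U=\{a+1,\dots,a+n\}$. Let $W_j$ consist of $A$ and the $j$ largest elements of $U$.

For a graph $C$ on $U$, let $\hat C$ be the graph on $A\cup U$ obtained by adding all edges that meet $A$. Let $J(C)$ be the 2-complex with *all* edges on $A\cup U$ whose triangles are the 3-cliques of $\hat C$.

Take graphs $C_0\subset\dots\subset C_m$ on $U$, from the edgeless graph to the complete graph. Assume that every step, with at most one exception, adds a single edge. The **frame** of this chain is the following filtration.

- **I.** The complete graphs on $[1],[2],\dots,[a+n]$.
- **II.** Add all triangles on $A$. Then add all triangles on $A\cup\{v\}$, for $v=a+n,\dots,a+1$ in turn. This reaches $J(C_0)$.
- **III.** The complexes $J(C_1),\dots,J(C_m)$.
- **IV.** Add all tetrahedra on $W_j$, for $j=0,\dots,n$ in turn.

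**Theorem 4.2 (Rigidity).** The diagram of a frame is the same over all fields. Over any field, the frame is its only realization, up to renaming vertices.

Informally, each edge of Phase III is read twice. The 1-cycle it kills reveals its larger endpoint, and the deaths of the 2-cycles it creates reveal its smaller endpoint.

### 4.3 Prescribing the Field

Inserting one stage inside the exceptional step of a frame asks for a complex between two forced complexes. We choose these so that it exists only in prescribed characteristics.

> **Theorem 4.3 (Universality).** Every admissible set equals $\mathrm{Ch}(D)$ for some target $D$ of dimension at most three.

Thus no field-independent conditions, however complicated, describe the diagrams of simplicial complexes. By Theorem 3.6, dimension three is the first in which this happens.

**Remark 4.4.** Some targets are realizable over $\mathbb F_2$ but not over $\mathbb Q$, and others over $\mathbb Q$ but not over $\mathbb F_2$. By Lemma 3.2, neither kind has a cone realization. Refining a realization of a target with $\mathrm{Ch}(D)=\{p\}$ also gives an index pairing that is realizable only in characteristic $p$.

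## 5 Universality for Vertex-Based Filtrations

Proofs for this section are in Appendix D.

Given sets $Q_1,\dots,Q_m\subseteq[n]$, their **coning filtration** starts with the complete graphs on $[1],\dots,[n]$. At time $n+t$ it adds a new vertex whose link is the complete graph on $Q_t$. This filtration is vertex-based and has dimension at most two. Write $Y_t$ for the union of the full simplices on $Q_1,\dots,Q_t$.

Let $X$ be a connected complex that is a union of triangles $\tau_1,\dots,\tau_m$. Choose $n$ so that $[n]$ splits into the following consecutive intervals:

- first, **markers** $S_1<\dots<S_m$, with $|S_t|=2m+2t+1$;
- then one **bundle** $A_u$ of size $7m^2$ for each vertex $u$ of $X$.

Let $\mathcal K(X)$ be the coning filtration of the sets $Q_t=S_t\cup\bigcup_{u\in\tau_t}A_u$.

**Lemma 5.1 (Forcing).** Let $D$ be the diagram of $\mathcal K(X)$ over a field $\mathbb F_0$. Up to renaming vertices, every vertex-based realization of $D$ over a field $\mathbb F$ is the coning filtration of sets $Q'_1,\dots,Q'_m$. Moreover:

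1. $Q'_t$ and $Q_t$ contain the same bundle vertices.
2. The union $Y'_m$ of the simplices on the $Q'_t$ is homotopy equivalent to a wedge of $X$ and circles.
3. $\beta_2(X;\mathbb F)=\beta_2(X;\mathbb F_0)$.

> **Theorem 5.2.** The following hold for targets of dimension at most two.
>
> 1. **Hardness.** Over every fixed field, vertex-based realizability is NP-complete.
> 2. **Fields.** Every admissible set equals $\mathrm{Ch}^v(D)$ for some $D$.
> 3. **Groups.** For every field and finitely presented group $\Gamma$, there are a target $D$ and a free group $F$ such that $D$ has vertex-based realizations over that field, and all of them end in a complex with fundamental group $\Gamma*F$.

By Proposition 3.4, dimension two is optimal in the first two statements, assuming P ≠ NP for the first.

## 6 Conclusion

We determined how far the Björner–Kalai theorem extends to persistence. Tractability ends after graphs. Field independence ends after dimension two for general filtrations, and after graphs for vertex-based ones. A complete constraint encoding beyond these thresholds must therefore depend on the coefficient field. Targets with no nesting, or with enough slack, remain easy to realize by general filtrations in all dimensions.

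## References

[1] M. Ji, I. Roy, V. Garg. Exact topological compliance: generating persistence-equivalent graphs. arXiv:2610.18856, 2026.

[2] F. Mémoli, L. Zhou. Ephemeral persistence features and the stability of filtered chain complexes. *SoCG*, 2023.

[3] B. T. Fasy, D. L. Millman, A. Schenfisch. How small can faithful sets be? Ordering topological descriptors. arXiv:2402.13632.

[4] A. Björner, G. Kalai. An extended Euler–Poincaré theorem. *Acta Math.* 161, 1988.

[5] A. M. Duval. On f-vectors and relative homology. *J. Algebraic Combin.* 9, 1999.

[6] A. M. Duval. Algebraic shifting increases relative homology. arXiv:math/9809195.

[7] S. Oudot, E. Solomon. Inverse problems in topological persistence. arXiv:1810.10813.

[8] M. Kerber, H. Schreiber. Barcodes of towers and a streaming algorithm for persistent homology. arXiv:1701.02208.

[9] J. Leygonie, U. Tillmann. The fiber of persistent homology for simplicial complexes. arXiv:2104.01372.

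[10] D. Attali, U. Bauer, O. Devillers, M. Glisse, A. Lieutier. Homological reconstruction and simplification in $\mathbb R^3$. *SoCG*, 2013.

[11] I. Obayashi, M. Yoshiwaki. Field choice problem in persistent homology. arXiv:1911.11350.

[12] J. Kahn. Characteristic sets of matroids. *J. London Math. Soc.* 26, 1982.

[13] P. Keevash. Shadows and intersections: stability and new proofs. *Adv. Math.* 218, 2008.

---

# Appendix

## A Limitations and Future Directions

**Few stages.** Our hard instances have many stages. We do not determine the complexity for a fixed number of stages, including Duval's case of two.

**Sampling.** Theorem 3.3 produces one realization. It does not sample from all of them, and we have not optimized the constant 8.

**Restricted filtrations.** We do not treat clique complexes, or filtrations given by a fixed equivariant scheme such as degree.

## B Proofs in Section 3

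**Proof of Lemma 3.2.** The labeling condition ensures that every simplex enters no earlier than its facets. The cycle $\zeta_e=\partial(0\sigma_e)$ is $\sigma_e$ plus a combination of simplices through $0$, all present when $e$ is born.

Hence the chains of $K_t$ have a basis consisting of the vertex $0$, the $\zeta_e$ for pairs born by time $t$, and the $0\sigma_e$ for pairs dead by time $t$. The $\zeta_e$ of born pairs form a basis of the cycles, and those of dead pairs form a basis of the boundaries. This gives (1). ∎

Identify chains of $K_T$ with elements of the exterior algebra on its vertices. Then $\partial$ is contraction with the all-ones functional. So $Z_p(K_t)\subseteq\Lambda^{p+1}V$, where $V=Z_0(K_T)$.

Fix an ordered basis $u_1,\dots,u_n$ of $V$, and expand elements in the monomials $u_\sigma=\bigwedge_{i\in\sigma}u_i$. The *leading set* of a nonzero element is the colex-largest $\sigma$ that occurs. For a subspace $E$, let $\operatorname{in}E$ be its family of leading sets. Gaussian elimination gives $|\operatorname{in}E|=\dim E$.

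**Lemma B.1.** For $p\ge1$, the shadow of $\operatorname{in}Z_p(K_t)$ is contained in $\operatorname{in}B_{p-1}(K_t)$.

*Proof.* For a cycle $z$ and a vertex $v$, write $z=v\wedge x+y$, where $x,y$ do not involve $v$. From $\partial z=0$ we get $\partial x=0$. Thus $x=\partial(v\wedge x)$ is a boundary in $K_t$.

By linearity, contracting $z$ with any functional gives a boundary. Let $z$ have leading set $\sigma$, and let $i\in\sigma$. Contracting with an extension of $u_i^*$ gives an element with leading set $\sigma\setminus\{i\}$. ∎

**Proof of Theorem 3.3.** Lemma B.1 and Kruskal–Katona give (2).

*Case 1.* Sort $\mathcal P_0$ by death. Sort each other $\mathcal P_p$ so that births and deaths are both nondecreasing. Assign labels in colex order.

A pair born at time $t$ receives one of the first $z_p(t)$ sets. By (2), its $p$-subsets are among the first $w_{p-1}(t)$ $p$-sets. These label pairs dead by time $t$.

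*Case 2.* Rank each $\mathcal P_p$ once by birth and once by death, breaking ties arbitrarily. Call a pair *prompt* if its death rank is at most twice its birth rank. At least half of the first $j$ pairs to die are prompt, because the others have birth rank below $j/2$.

Let $U_p$ be the set of positive multiples of $2^p$. Label the prompt pairs of $\mathcal P_p$, in order of death, by the $(p+1)$-subsets of $U_{p+1}$ in colex order. Label the other pairs, in order of birth, by the $(p+1)$-subsets of $U_p\setminus U_{p+1}$ in colex order.

Consider a pair of $\mathcal P_p$ born at time $t$, with $p\ge1$. Its position in its list is at most $2z_p(t)\le\binom{2x}{p+1}$. So its label lies within the first $4x$ elements of $U_p$.

At least $\frac12\binom{8x}p\ge\binom{4x}p$ prompt pairs of $\mathcal P_{p-1}$ are dead by time $t$. Their labels include all $p$-subsets of those $4x$ elements. ∎

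**Proof of Proposition 3.4.** Given a realization, choose an oldest vertex of each component of $K_t$ as its root. There are $w_0(t)$ non-roots, and $\nu_t$ of them are new at time $t$. Every new edge contains a new non-root. Identifying all roots gives a simple graph on $w_0(t)+1$ vertices, and the inequality follows.

Conversely, take a vertex $0$ and one vertex for each pair of $\mathcal P_0$. Add each vertex at its birth, and keep it isolated until its death. At time $t$, consider the set consisting of $0$ and the $w_0(t)$ dead vertices. Allow the edges in this set that meet one of the $\nu_t$ vertices of type $(t,t)$. The right side of the inequality counts these edges.

If $\nu_t=0$, no edge is required. Otherwise, use $w_0(t)-w_0(t-1)$ allowed edges to connect the set, and $z_1(t)-z_1(t-1)$ more to create the cycles. ∎

**Proof of Theorem 3.6.** One direction is Lemma 3.2. For the other, let $K_\bullet$ realize $D$. Choose the basis of $V$ so that $B_0(K_t)$ is spanned by $u_1,\dots,u_{w_0(t)}$ for every $t$.

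*Degree 0.* Label the pairs by $1,\dots,n$ in order of death.

*Degree 1.* For a 2-set $\sigma\subseteq[n]$, let $t(\sigma)$ be the first time with $\sigma\in\operatorname{in}B_1(K_t)$. Choose $y_\sigma\in B_1(K_{t(\sigma)})$ with leading set $\sigma$. If there is no such time, put $t(\sigma)=\infty$ and $y_\sigma=u_\sigma$. The $y_\sigma$ form a basis of $\Lambda^2V$, and those with $t(\sigma)\le t$ span $B_1(K_t)$.

Any two flags of subspaces have a common adapted basis. By (1), there are therefore independent cycles $\zeta_e$, for $e=(b,d)\in\mathcal P_1$, with $\zeta_e\in Z_1(K_b)$, and with $\zeta_e\in B_1(K_d)$ when $d<\infty$.

Expand the $\zeta_e$ in the $y_\sigma$. Some maximal minor of the coefficient matrix is nonzero. A nonzero term of that minor gives an injection $e\mapsto\sigma_e$ such that $y_{\sigma_e}$ occurs in $\zeta_e$.

By Lemma B.1, the leading set of $\zeta_e$ lies in $[w_0(b)]$. The set $\sigma_e$ is no larger in colex order, so $\sigma_e\subseteq[w_0(b)]$, as required.

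We also have $t(\sigma_e)\le d$. Thus the $w_1(t)$ pairs dead by time $t$ receive labels in $\operatorname{in}B_1(K_t)$. That family has $w_1(t)$ members, so they receive all of them.

*Degree 2.* Label the pairs born at time $t$ by $\operatorname{in}Z_2(K_t)\setminus\operatorname{in}Z_2(K_{t-1})$. By Lemma B.1, their 2-subsets lie in $\operatorname{in}B_1(K_t)$, so they label pairs dead by time $t$. ∎

## C Proofs in Section 4

### C.1 Proofs in Section 4.1

**Proof of Theorem 4.1.** A *table* consists of integers $0\le d_i(1)\le\dots\le d_i(R)\le i-1$ for $i\in[n]$. A *solution* is a chain of graphs $G_1\subseteq\dots\subseteq G_R$ on $[n]$ in which the lower neighbors of $i$ in $G_t$ form a clique of size $d_i(t)$.

**From tables to targets.** Define a target as follows.

- $\mathcal P_0=\{(i,i):i\in[n]\}$.
- $\mathcal P_1$ has $i-1$ pairs born at time $i$. None dies by time $n$, exactly $d_i(t)$ are dead by time $n+t$, and the rest never die.
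- $\mathcal P_2$ has only infinite pairs, with $z_2(n)=0$ and $z_2(n+t)=\sum_i\binom{d_i(t)}2$.

In a labeling, we may assume that $(i,i)$ has label $i$. By counting, the pairs of $\mathcal P_1$ born at time $i$ receive exactly the edges with larger endpoint $i$. So the pairs dead by time $n+t$ form a graph in which $i$ has $d_i(t)$ lower neighbors.

Such a graph has at most $\sum_i\binom{d_i(t)}2$ triangles, with equality exactly when all lower neighborhoods are cliques. By Theorem 3.6, the target is realizable if and only if the table has a solution.

**From Set Cover to tables.** Let $E_1,\dots,E_m\subseteq[r]$ and $k\ge1$ be given. The question is whether at most $k$ of the sets cover $[r]$. Put $s_e=2e+3$, $N=2r+3$ and $R=m+r+1$. Define
$$p_j(t)=\begin{cases}0&t\le m-j,\\ \max\big(\{3\}\cup\{s_e:e\in E_j,\ m+e\le t\}\big)&m-j<t<R,\\ N&t=R.\end{cases}$$
The vertices come in the following order.

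- *Blocks* $j=1,\dots,m$, each with vertices $v_{j,1}<\dots<v_{j,N}$. The vertex $v_{j,h}$ has $d(t)=\max(0,\min(h,p_j(t))-1)$.
- $k$ *selectors*, with $d(t)=0$ for $t<R$ and $d(R)=N$.
- One *tester* for each $e\in[r]$, with $d(t)=0$ for $t<m+e$, $d(t)=s_e$ for $m+e\le t<R$, and $d(R)=N+1$.

**A cover gives a solution.** Join each block vertex to the first $d(t)$ vertices of its block. Then the first $p_j(t)$ vertices of block $j$ form a clique at time $t$. At time $R$, join each selector to a whole block of the cover, using every block of the cover.

For tester $e$, choose a block of the cover with $e\in E_j$. Join the tester to its first $s_e$ vertices at time $m+e$. At time $R$, join the tester to the whole block and one of its selectors.

**A solution gives a cover.** Let $h\ge3$. At time $m-j+1$, the vertex $v_{j,h}$ has two adjacent lower neighbors. No vertex of an earlier block has a lower neighbor at this time, so the larger of the two lies in block $j$.

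Hence the largest lower neighbor of $v_{j,h}$ in $G_R$ is some $v_{j,h'}$ with $h'<h$. The clique condition gives $h-2\le h'-1$, so $h'=h-1$. By induction, the lower neighbors of $v_{j,h}$ in $G_R$, apart from the smallest, are $v_{j,2},\dots,v_{j,h-1}$.

Give block $j$ color $j$. Give each remaining vertex the color of its largest lower neighbor in $G_R$. We claim that in every triangle $u<v<w$ of $G_R$, the vertices $v$ and $w$ have the same color.

We have just shown this when $w$ is in a block. Otherwise let $w'$ be its largest lower neighbor. Either $v=w'$ or $uvw'$ is a triangle, so the claim follows by induction on $w$.

Let tester $e$ have color $j$, and let $w$ be its largest lower neighbor at time $m+e$. Then $w$ has color $j$ by the claim, and $d_w(m+e)\ge s_e-1$. At that time, selectors and other testers have at most $s_e-2$ lower neighbors. So $w$ is in block $j$ and $p_j(m+e)\ge s_e$, which means $e\in E_j$.

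Finally, consider the first vertex of color $j$ outside the blocks. Its largest lower neighbor is in a block, so it has at most $N$ lower neighbors. It is therefore a selector. Thus the colors of the $k$ selectors form a cover.

**One simplex at a time.** Start with a stage holding one vertex. Split each stage into single events, in this order: births in degree 0, deaths in degree 0, births in degree 1, deaths in degree 1, births in degree 2. A labeling of the original target labels the refined one. A realization of the refined target coarsens to one of the original. ∎

### C.2 Proofs in Section 4.2

**Lemma C.1.** Let $q\ge8$. If the boundaries of $\binom q4$ tetrahedra span a space of dimension $\binom{q-1}3$, then these are all the tetrahedra on some $q$ vertices.

*Proof.* Let $K$ be the complex they generate, so $\dim Z_3(K)=\binom{q-1}4$. Fix a vertex $s$, and use the basis $u_v=v-s$ in Lemma B.1. By the equality case of Kruskal–Katona, $\operatorname{in}Z_3(K)$ consists of all 4-subsets of a $(q-1)$-set $S(s)$ avoiding $s$.

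The monomial $u_\sigma$ equals $\sigma$ plus terms containing $s$. So each of these leading sets is a tetrahedron of $K$.

Let $S$ be one of the sets $S(\cdot)$, and now take $s\in S$. For every 4-set $\sigma\subseteq S\setminus\{s\}$, the monomial $u_\sigma$ is itself a cycle of $K$. Hence $S(s)=(S\setminus\{s\})\cup\{v_s\}$ for some $v_s\notin S$.

This gives $\binom{q-2}3$ tetrahedra whose only vertex outside $S$ is $v_s$. Only $\binom{q-1}3<2\binom{q-2}3$ tetrahedra are not contained in $S$. So all the $v_s$ equal one vertex $v$, and $K$ contains all tetrahedra on $S\cup\{v\}$. ∎

**Proof of Theorem 4.2.** The frame is a cone filtration, with vertex $1$ in the role of $0$. So its diagram is field independent. Now take any realization, over any field. We recover its phases in the order I, II, IV, III.

**Phase I.** The face numbers force complete graphs. Name the vertices in order of appearance. By (1), the numbers $\rho_i$ of each later stage agree with those of the frame.

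By Lemma 2.3, at most $\binom{\delta_i+1}2$ triangles have largest vertex $i$. If $\delta_i>0$, equality means that the edges of $L_i$ form a complete graph on $\delta_i+1$ vertices.

**Phase II.** At its first stage, $\delta_i=0$ for $i>a$. So all triangles lie on $A$, and by counting all of those are present.

At the stage for $v$, we have $\delta_i=0$ for $a<i<v$ and $\delta_i=a-1$ for $i\ge v$. By induction, every vertex other than $v$ already attains the bound above. So the $\binom a2$ new triangles have largest vertex $v$, and the edges of $L_v$ form a complete graph on an $a$-set.

Let $w$ be the largest element of that set, and let $u,u'$ be two others. The cycle $\partial(uu'w)$ is a boundary, so $\delta_w>0$. Hence $w\le a$, and the set is $A$.

**Phase IV.** By Lemma C.1, the tetrahedra at step $j$ are all those on some $(a+j)$-set $W'_j$. By (1), for each earlier stage $X$, the number $\dim Z_2(X[W'_j])$ equals the corresponding number for $W_j$ in the frame.

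Apply this to the stage of Phase II whose triangles have vertex set $W_j$. All its 2-cycles must be supported on $W'_j$, and each vertex of $W_j$ lies on one. So $W'_j=W_j$. The diagram therefore prescribes
$$\eta_j(X)=\dim Z_2(X[W_j])$$
for each stage $X$ of Phase III.

**Phase III.** Let $X$ be the stage corresponding to $J(C_k)$. Project $B_1(X)$ onto the edges inside $U$. The kernel is $B_1(J(C_0))=Z_1(\hat C_0)$, so the image has dimension $|C_k|$, the number of edges of $C_k$.

The complex $X$ has at least $a|C_k|$ triangles outside $J(C_0)$, and at most $c<a$ of them lie inside $U$. Each of the others has the form $xuv$ with $x\in A$ and $u,v\in U$, and its boundary projects to $\pm uv$.

Thus the image contains $|C_k|$ distinct edges, and is spanned by them. They form a graph $C'_k$, and these graphs are nested. Moreover $X\subseteq J(C'_k)$, and by counting, $X$ omits at most $c$ triangles of $J(C'_k)$.

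Since $\rho_i(X)=\rho_i(J(C_0))+|C'_k[[i]]|$, the graphs $C'_k$ and $C_k$ have equally many edges in each initial segment.

For any graph $C$ on $U$,
$$\eta_j(J(C))=\eta_j(J(C_0))+(a-1)\,|C[W_j]|+\#\{\text{3-cliques of }C[W_j]\}.$$
Also, $\eta_j(X)=\eta_j(J(C_k))$ is within $c$ of $\eta_j(J(C'_k))$. Since $a-1>2c$, we get $|C'_k[W_j]|=|C_k[W_j]|$ for all $j$.

At each single-edge step, these two families of counts determine both endpoints of the added edge. Working forward from the edgeless graph and backward from the complete graph gives $C'_k=C_k$ for all $k$. Counting triangles then gives $X=J(C_k)$. ∎

### C.3 Proofs in Section 4.3

**Proof of Theorem 4.3.** Example 3.5 gives the empty set. It remains to obtain:

- **Case A:** the characteristics in which $N=0$, for each integer $N\ge2$;
- **Case B:** the characteristics in which $N\ne0$, for each integer $N\ge1$.

**Rings.** Take three disjoint oriented edges $g_1,g_2,g_3$, called *terminals*. Given a word in these letters, replace each letter by three fresh vertices followed by the tail and head of that edge. This gives a closed walk $y_0,\dots,y_L=y_0$.

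Take further fresh vertices $x_0,\dots,x_L$. The *ring* of the word is the following sequence of triangles $\theta_1,\dots,\theta_\ell$, where $\ell=2L+1$:
$$x_Lx_0y_0,\quad\text{followed by}\quad x_iy_iy_{i+1},\ \ x_ix_{i+1}y_{i+1}\quad(i=0,\dots,L-1).$$
Cyclically consecutive triangles $\theta_k,\theta_{k+1}$ share an edge $s_k$ from an $x$ to a $y$, called a *spoke*. Each spoke lies in exactly two ring triangles. The only spoke at $x_L$ is $s_0=s_\ell=x_Ly_0$.

In Case A take one ring, with word $g_1^N$. In Case B take two rings, with words $g_1g_2g_3$ and $g_1^Ng_2^Ng_3^N$. Write $x^*$ and $\gamma$ for the vertex $x_L$ and the spoke $s_0$ of the first ring.

Let $C^+$ consist of the terminals and all edges of the rings. Let $M$ be the set of terminals and spokes, and put $C^-=C^+\setminus M$.

The only 3-cliques of $C^+$ are ring triangles. This is immediate for an unrolled ring, in which all the $y_i$ are regarded as distinct. There, distinct occurrences of a terminal are at distance at least four. Every 3-clique of $C^+$ has a fresh vertex, and its fresh vertices lie in one ring, so it lifts to that unrolled ring.

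Identify the vertex set with $U$, in this order: $x^*$; the six terminal vertices; $y_0$ of the first ring; $x_L$ and $y_0$ of the second ring, if there is one; all other vertices. Choose a frame whose exceptional step is $C^-\subset C^+$.

**The inserted stage.** Let $J(C^-)\subseteq X\subseteq J(C^+)$. Call a triangle *new* if it is not in $J(C^-)$, and let $\bar\partial$ denote the part of a boundary supported on $M$. There are two kinds of new triangles. Those with a vertex in $A$ have $\bar\partial=\pm e$ for an edge $e\in M$. Suitably oriented ring triangles have
$$\bar\partial\theta_k=s_{k-1}-s_k+t_k,\tag{3}$$
where each $t_k$ is zero or a terminal, and the nonzero $t_k$ spell the word.

Let $\bar B$ be the span of the vectors $\bar\partial\theta$ over the new triangles of $X$. Every cycle of $\hat C^-$ bounds in $J(C^-)$ by coning from vertex $1$. Consequently,

- $\rho_i(X)-\rho_i(J(C^-))$ is the dimension of the subspace of $\bar B$ supported on $[i]$;
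- $\eta_j(X)-\eta_j(J(C^-))$ is the dimension of the space of linear relations among the $\bar\partial\theta$, for new triangles $\theta$ of $X[W_j]$.

By (1), these numbers determine the diagram of the frame with $X$ inserted, and are determined by it.

**The target.** Let $X_0$ be $J(C^-)$ together with all ring triangles. Work over any field in which the target is meant to be realizable. By (3), $\bar B$ has a basis consisting of the partial sums
$$s_0-s_k+t_1+\dots+t_k\qquad(1\le k<\ell)\tag{4}$$
of each ring, together with $g_1+g_2+g_3$ in Case B.

Order $M$ by larger endpoint, breaking ties arbitrarily. The largest edge of (4) is $s_k$. So the basis vectors have distinct largest edges, and the $\rho_i$ do not depend on the chosen field.

The space of relations is one-dimensional. In Case A it is spanned by the sum of the ring. In Case B it is spanned by $N$ times the first ring minus the second. In both cases the relation involves $x^*$, which lies in $W_j$ only for $j=n$. So the $\eta_j$ do not depend on the chosen field either.

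Hence the frame with $X_0$ inserted has the same diagram $D$ over all these fields.

**No other field works.** Let $D$ be realized over $\mathbb F$. Deleting the inserted stage leaves the frame, by Theorem 4.2. So the inserted stage is some $X$ as above, with the prescribed $\rho_i$ and $\eta_j$. This has two consequences.

(i) The space $\Lambda=\bar B\cap\langle g_1,g_2,g_3,\gamma\rangle$ lies in $\langle g_1,g_2,g_3\rangle$. It has dimension 0 in Case A and dimension 1 in Case B.

(ii) There is a relation $\sum c_\theta\,\bar\partial\theta=0$ among the new triangles of $X$ in which some triangle containing $x^*$ has a nonzero coefficient.

Put $c_\theta=0$ for triangles outside $X$. If a spoke is not in $\bar B$, no triangle of $X$ joins it to $A$. Its two ring triangles then have equal coefficients.

By (i), $\gamma\notin\bar B$. So (ii) gives $c_{\theta_1}=c_{\theta_\ell}=\lambda\ne0$ in the first ring.

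Suppose that $\theta_1,\dots,\theta_k$ have coefficient $\lambda$, with $k<\ell$. They lie in $X$, so (4) lies in $\bar B$. By (i), $s_k\notin\bar B$, and therefore $c_{\theta_{k+1}}=\lambda$. Thus the whole first ring lies in $X$ and has coefficient $\lambda$.

In Case A, summing the ring gives $Ng_1\in\Lambda=0$. So $N=0$ in $\mathbb F$, as claimed.

In Case B, it gives $\Lambda=\langle g_1+g_2+g_3\rangle$. In particular, no triangle of $X$ joins a terminal to $A$. Suppose that $N=0$ in $\mathbb F$. We show that the second ring contributes nothing to the terminal coordinates of the relation.

Cut that ring at every spoke lying in $\bar B$. If there is no cut, its coefficients are constant, and it contributes a multiple of $N(g_1+g_2+g_3)=0$.

Otherwise the coefficients are constant on each arc. An arc with nonzero coefficient lies in $X$, and its end spokes lie in $\bar B$. By (3), the sum of its $t_k$ lies in $\Lambda$, so the three coordinates of this sum are equal.

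An arc of the cyclic word $g_1^Ng_2^Ng_3^N$ has only two ends. It therefore contains either none or all of the $N$ copies of some letter. One coordinate vanishes, so all three do.

The terminal part of the relation now reads $\lambda(g_1+g_2+g_3)=0$, a contradiction. ∎

## D Proofs in Section 5

In a coning filtration, the 1-boundaries at time $n+t$ that are supported on $[n]$ are spanned by the cycles on $Q_1,\dots,Q_t$. This space is $B_1(Y_t)$. So the diagram determines all the numbers $\rho_i(Y_t)$.

Conversely, these numbers and the sizes $|Q_t|$ determine the diagram. All pairs of degree 0, and all pairs of degree 1 born after time $n$, die at birth. The face numbers then give $\mathcal P_2$.

For $\mathcal K(X)$, embed $X$ in $Y_m$ using the first vertex of each bundle. Let $X_t$ be the union of $\tau_1,\dots,\tau_t$. Each marker vertex lies in just one $Q_s$, and the vertices of a bundle lie in the same sets $Q_s$.

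Collapsing the markers and then the bundles shows that $Y_t$ deformation retracts onto $X_t$. Likewise, $Y_t[[i]]$ deformation retracts onto $X_t[[i]]$ together with isolated points. Therefore
$$\rho_i(Y_t)=\dim Z_1(Y_t[[i]])-\operatorname{rank}\big(H_1(X_t[[i]])\to H_1(X_t)\big).\tag{5}$$

**Proof of Lemma 5.1.** The face numbers force the first $n$ stages. Stage $n+t$ adds one vertex, $|Q_t|$ edges and $\binom{|Q_t|}2$ triangles. All of these contain the new vertex, so its link is a complete graph on a set $Q'_t$ of size $|Q_t|$.

The latest vertex of $Q'_t$ has at least $|Q_t|-1$ earlier neighbors. For $s<t$, the vertex added at time $n+s$ has only $|Q_s|\le|Q_t|-2$. Hence $Q'_t\subseteq[n]$, and the realization is a coning filtration. In particular $\delta_v(Y'_t)=\delta_v(Y_t)$ for all $v$ and $t$, computed over $\mathbb F$ and $\mathbb F_0$ respectively.

**Statement 1.** Let $S_t^\circ$ be $S_t$ without its two smallest vertices. We show by induction that $Q'_t$ consists of $S_t^\circ$, the bundles of $\tau_t$, and two vertices below $S_t^\circ$.

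By induction, $S_t$ is disjoint from all earlier $Q'_s$. For $h\ge3$, the $h$-th vertex $v$ of $S_t$ has $\delta_v(Y_t)=h-2>0$ by Lemma 2.3. So $S_t^\circ\subseteq Q'_t$. Taking $h=3$ shows that $Q'_t$ has exactly two vertices below $S_t^\circ$.

In a union of at most $m$ simplices, a lower link has at most $m$ components. Lemma 2.3 therefore gives
$$|V(L_v)|-m\le\delta_v\le|V(L_v)|.$$
A vertex $v\in Q'_t$ above $S_t$ gains at least $|S_t^\circ|\ge2m+1$ lower neighbors at step $t$. So its $\delta_v$ increases by more than $m$. In $\mathcal K(X)$, the increase is at most $m$ when $v\notin Q_t$.

Thus every such $v$ lies in $Q_t$, and comparing sizes completes the induction.

**Statement 2.** Let $\sigma_t$ be the set of marker vertices in $Q'_t$. We claim that
$$\tau_s\cap\tau_t\ne\emptyset\ \Longrightarrow\ \sigma_s\cap\sigma_t=\emptyset\qquad(s\ne t).\tag{6}$$

Suppose not. Then $Y'_m$ has at least $7m^2$ fewer edges between markers and bundles than $Y_m$. It has no more edges of the other kinds, and at most $2m$ fewer vertices. Both complexes are connected, so
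$$\dim B_1(Y'_m)\le\dim Z_1(Y_m)-7m^2+2m.$$
But $\beta_1(X;\mathbb F_0)\le3m$ gives $\dim B_1(Y_m)\ge\dim Z_1(Y_m)-3m$. The two boundary spaces have equal dimension, a contradiction. This proves (6).

By the nerve theorem, a union of simplices is homotopy equivalent to the nerve of their vertex sets. The nerve of the $Q'_t$ is the union of the nerve of the $\tau_t$ and the nerve of the $\sigma_t$. By (6), these two share only vertices.

The first is homotopy equivalent to $X$. The second is homotopy equivalent to a graph, because each $\sigma_t$ meets the union of the earlier ones in at most two vertices. Statement 2 follows.

**Statement 3.** By (6), a simplex of $Y'_m$ that has at least three vertices and contains a marker vertex lies in a unique $Q'_t$. So $Y'_m$ and $Y_m$ have the same face numbers $f_p$ for $p\ge2$. Neither has homology above degree two. For both complexes, therefore,
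$$\dim B_1=\sum_{p\ge2}(-1)^pf_p-\beta_2.$$
The left sides agree, so $\beta_2(X;\mathbb F)=\beta_2(X;\mathbb F_0)$. ∎

**Proof of Theorem 5.2.**

**Hardness.** We reduce from Clique. Let $G$ be a graph with $m\ge1$ edges, and let $k\ge3$. Let $X$ have a triangle $ouv$ for each edge $uv$ of $G$, where $o$ is a new vertex.

Compute the diagram of $\mathcal K(X)$, which takes polynomial time. Put $q=7m^2(k+1)$ and $T=n+m+1$. Add one pair $(T,T)$ in degree 0, $q-1$ pairs $(T,T)$ in degree 1, and $\binom{q-1}2$ pairs $(T,\infty)$ in degree 2.

Suppose that $G$ has a $k$-clique. Let $Q$ be the union of the bundles of $o$ and of the clique. Then $Q$ is a clique in the graph of $Y_m$, and $Y_m\simeq X$ is contractible. So coning over $Q$ changes no $\rho_i$, and realizes the target.

Conversely, Lemma 5.1 describes the first $T-1$ stages of any vertex-based realization. Since $q\ge|Q_m|+2$, the opening argument of that lemma shows that the last link is a complete graph on a $q$-set $Q\subseteq[n]$.

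No earlier pair dies at time $T$. So every cycle on $Q$ lies in $B_1(Y'_m)$, and all edges on $Q$ belong to $Y'_m$. There are only $3m^2+2m<7m^2$ marker vertices, so $Q$ meets at least $k+1$ bundles. By Lemma 5.1(1), the corresponding vertices are pairwise adjacent in $X$. Hence $G$ has a $k$-clique.

**Fields.** Example 3.5 gives the empty set, and a single point gives all characteristics. For the other admissible sets, let $N\ge2$ and $L=3N$. Let $y_i$ run periodically through three vertices $e_0,e_1,e_2$. Let $X$ have the triangles
$$x_iy_iy_{i+1},\qquad x_ix_{i+1}y_{i+1},\qquad o\,x_ix_{i+1}\qquad(i\in\mathbb Z/L).$$
This is a disk attached to the circle $e_0e_1e_2$ by a map of degree $N$. So $\beta_1=\beta_2=1$ when $N=0$ in the field, and both vanish otherwise.

Order the vertices as $e_0<e_1<e_2<x_0<\dots<x_{L-1}<o$, and list the triangles so that $\tau_m$ contains $o$. For $t<m$, all lower links of $X_t$ are forests.

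Adding a vertex whose link is a forest is injective on $H_1$ and creates no $H_2$. So the rank in (5) is $\beta_1(X_t[[i]])$. This is determined by the Euler characteristic and the number of components, and hence is field independent.

For $t=m$, the rank in (5) is 1 if $N=0$ and $e_2\le i$, and is 0 otherwise.

Thus $\mathcal K(X)$ has one diagram $D$ over all fields with $N=0$, and one diagram $D'$ over all fields with $N\ne0$. By Lemma 5.1(3), $\mathrm{Ch}^v(D)$ is the set of prime divisors of $N$, and $\mathrm{Ch}^v(D')$ is its complement.

**Groups.** Choose a finite connected 2-complex $X$ with $\pi_1(X)=\Gamma$. We may assume it is a union of triangles, by attaching a triangle with new vertices along each maximal face of lower dimension. Let $D$ be the diagram of $\mathcal K(X)$.

In a vertex-based realization, coning over the complete graph on $Q'_t$ kills the same loops as filling the simplex on $Q'_t$. So the final complex has the fundamental group of $Y'_m$ united with the complete graph on $[n]$. By Lemma 5.1(2), this is $\Gamma*F$ with $F$ free. The rank of $F$ is the first Betti number of the final complex minus $\beta_1(X)$, so it is determined by $D$. ∎
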